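# A short proof of strong convergence for inertial subgradient extragradient methods in pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Tan, Li and Qin on the strong convergence of an inertial viscosity-type subgradient extragradient method with Armijo step sizes in a real Hilbert space. The variational inequality is assumed solvable. Its operator is assumed pseudomonotone and uniformly continuous on bounded sets, with a norm that is sequentially weakly lower semicontinuous on the feasible set. The conditions on the parameters are the original ones. We show that, for any ball around the expected limit, every late iteration either ends in the ball or approaches its centre by a fixed multiple of the viscosity parameter. No preliminary bound on the iterates, no lemma on recursive inequalities and no separate treatment of vanishing step sizes is needed. The same proof covers the Mann-type variant and, for Lipschitz continuous operators, the two self-adaptive variants.

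**Keywords.** Variational inequality; Subgradient extragradient method; Viscosity method; Pseudomonotone mapping; Strong convergence.

**Mathematics Subject Classification.** 47J20; 47J25; 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $M:\mathscr H\to\mathscr H$. This paper concerns projection methods for the variational inequality problem

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,x-x^*\rangle\ge 0,\quad\forall x\in C. \tag{VIP}$$

We write $S$ for its solution set and suppose that $S\neq\emptyset$.

The extragradient method of Korpelevich [1] projects onto $C$ twice per iteration. Censor, Gibali and Reich [2] replaced the second projection by a projection onto a half-space. To obtain convergence in norm, such a step is usually combined with the anchoring of Halpern [3] or the viscosity method of Moudafi [4]. Vuong [5] analysed the extragradient method for pseudomonotone operators in infinite dimensions, and Cai, Dong and Peng [6] treated non-Lipschitz operators with an Armijo-type rule. Tan, Li and Qin [7] combined these tools with inertia. Their main result is [7, Theorem 3.1], and their Theorems 3.2–3.4 are its Mann-type and self-adaptive variants.

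The analysis in [7] has two parts. The first shows that the line search stops and that certain weak limits solve (VIP). These facts have separate proofs, each divided into two cases. The second part bounds the iterates by induction, derives two recursions for squared distances, and applies a lemma of Saejung and Yotkaew [8], which builds on a technique of Maingé [9].

The shortest alternative to the second part that we know is the approach through strongly quasi-nonexpansive sequences; see Aoyama and Kohsaka [10] and Khatibzadeh and Mohebbi [11]. It moves the work into a general theorem. For example, the proof of [11, Theorem 2.3], for a constant anchor and no inertia, again uses the induction, a squared recursion and the lemma of [8]. The line search must still be analysed separately.

Our proof removes these steps. It differs from the earlier ones in three ways.

1. One estimate for the *unsquared* distance to the limit replaces the induction, the squared recursions and the sequence lemma. At the indices where the distance fails to decrease enough, this estimate gives first boundedness and then a contradiction.
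2. One lemma on trial steps shows both that the line search stops and that the weak limits are solutions. We never ask whether the current point lies in $C$ or whether the step sizes tend to zero.
3. The Mann-type schemes are special cases of the viscosity-type schemes with a relaxation parameter, so they need no convergence analysis of their own.

We obtain all four theorems of [7] under their original hypotheses, which are recalled in Sect. 3. For the two Armijo methods, uniform continuity is needed only on bounded sets. Every lemma used is proved here, and Remark 3.2 identifies the ideas taken from earlier work.

Sect. 2 contains two classical lemmas. The convergence theorems are proved in Sect. 3, and Sect. 4 concludes.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We use the contraction principle and two textbook facts: bounded sequences in $\mathscr H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $y\in K$,

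$$y=P_K(q)\iff\langle q-y,x-y\rangle\le 0,\quad\forall x\in K. \tag{2.1}$$

The operator $M$ is *pseudomonotone* if, for all $x,y\in\mathscr H$,

$$\langle My,x-y\rangle\ge0\implies\langle Mx,x-y\rangle\ge 0 .$$

The next two lemmas are known; see [12] and [13], respectively.

**Lemma 2.1.** *If $M$ is continuous and pseudomonotone, then*

$$S=\{y\in C:\langle Mx,x-y\rangle\ge0\ \ \forall x\in C\}.$$

*In particular, $S$ is closed and convex.*

*Proof.* Pseudomonotonicity gives the inclusion $\subset$. Conversely, let $y$ belong to the right-hand side and let $x\in C$. Testing with $y+s(x-y)$ for $s\in(0,1]$ gives $\langle M(y+s(x-y)),x-y\rangle\ge0$. Let $s\to0$. □

**Lemma 2.2.** *For $q,d\in\mathscr H$ and $\mu\ge1$,*

$$\|q-P_C(q-\mu d)\|\le\mu\|q-P_C(q-d)\|.$$

*Proof.* Let $y=P_C(q-d)$. By (2.1), $y$ is also the projection of $y+\mu(q-d-y)$. This point differs from $q-\mu d$ by $(\mu-1)(q-y)$, so $\|y-P_C(q-\mu d)\|\le(\mu-1)\|q-y\|$. Now use the triangle inequality. □

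## 3. Main results

The following conditions are assumed throughout this section.

- **(C1)** $C\subset\mathscr H$ is nonempty, closed and convex.
- **(C2)** $M:\mathscr H\to\mathscr H$ is pseudomonotone and uniformly continuous on bounded sets. Moreover, $\|Mx\|\le\liminf_k\|Mx^k\|$ whenever $\{x^k\}\subset C$ and $x^k\rightharpoonup x$.
- **(C3)** $S\ne\emptyset$.
- **(C4)** $f:\mathscr H\to\mathscr H$ is a contraction with constant $\rho\in[0,1)$.
- **(C5)** $\varphi_n\in(0,1)$ and $\varepsilon_n>0$ satisfy $\varphi_n\to0$, $\sum_n\varphi_n=\infty$ and $\varepsilon_n/\varphi_n\to0$.

### 3.1. The viscosity-type algorithm

Fix $\eta\in(0,1)$. For a point $q\in\mathscr H$ and a trial step $t>0$, define

$$\begin{aligned}
y=y(q,t)&=P_C(q-tMq),\\
T&=\{x\in\mathscr H:\langle q-tMq-y,x-y\rangle\le0\},\\
z=z(q,t)&=P_T(q-tMy).
\end{aligned} \tag{3.1}$$

By (2.1), $C\subset T$. We call $t$ *accepted at $q$* if

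$$2t\langle My-Mq,y-z\rangle\le\eta\left(\|q-y\|^2+\|y-z\|^2\right), \tag{3.2}$$

and *rejected at $q$* otherwise. If $t\|Mq-My\|\le\eta\|q-y\|$, then the left side of (3.2) is at most $2\eta\|q-y\|\|y-z\|$, so $t$ is accepted. Hence

$$t\text{ is rejected at }q\implies\eta\|q-y\|<t\|Mq-My\|. \tag{3.3}$$

---

**Algorithm 3.1.**

**Initialization.** Choose $\theta,\delta>0$, $\ell\in(0,1)$, a sequence $\{\lambda_n\}\subset(0,1]$ with $\lambda:=\inf_n\lambda_n>0$, and $x_0,x_1\in\mathscr H$. Repeat the following for $n\ge1$.

**Step 1.** Put $q_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\varepsilon_n/\|x_n-x_{n-1}\|\}$, with $\theta_n=\theta$ if $x_n=x_{n-1}$.

**Step 2.** Let $\chi_n$ be the first of $\delta,\delta\ell,\delta\ell^2,\dots$ that is accepted at $q_n$.

**Step 3.** Put $y_n=y(q_n,\chi_n)$, $z_n=z(q_n,\chi_n)$ and $w_n=(1-\lambda_n)q_n+\lambda_nz_n$.

**Step 4.** Put $x_{n+1}=\varphi_nf(w_n)+(1-\varphi_n)w_n$.

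---

**Remark 3.1.** For $\lambda_n\equiv1$ we have $w_n=z_n$, and this is Algorithm 3.1 of [7], up to two conventions.

(i) In [7] the iteration stops if $q_n=y_n$ or $My_n=0$, in which case $y_n\in S$. We omit this test. Every infinite run of the original algorithm is a run of ours.

(ii) In [7] the contraction is written $f:C\to C$, although it is evaluated at $z_n$, which may lie outside $C$. Our proof uses only that $f$ is a $\rho$-contraction on a set containing $S$ and the points $w_n$. It therefore also covers $f:C\to C$ whenever that iteration is defined.

The first lemma concerns arbitrary points and trial steps.

**Lemma 3.1.** *Let $\tau>0$, $t_k>0$, $q^k\rightharpoonup\bar x$ and $y^k=y(q^k,t_k)$. Suppose that $q^k-y^k\to0$ and that each $t_k$ is either at least $\tau$ or rejected at $q^k$. Then $\bar x\in S$.*

*Proof.* We have $y^k\rightharpoonup\bar x$, so $\bar x\in C$. Both sequences are bounded, so $Mq^k-My^k\to0$. By (3.3),

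$$\frac{\|q^k-y^k\|}{t_k}\le\max\left\{\frac{\|q^k-y^k\|}{\tau},\frac{\|Mq^k-My^k\|}{\eta}\right\}\to0 .$$

Fix $x\in C$. Applying (2.1) to $y^k$ gives

$$\langle My^k,x-y^k\rangle\ge\beta_k:=\Big\langle\frac{q^k-y^k}{t_k}+My^k-Mq^k,\;x-y^k\Big\rangle,\qquad\beta_k\to0 .$$

If $M\bar x=0$, then $\bar x\in S$. Otherwise $\liminf_k\|My^k\|>0$ by (C2), so the points $x^k=x-\beta_kMy^k/\|My^k\|^2$ are defined for large $k$ and converge to $x$. They satisfy $\langle My^k,x^k-y^k\rangle\ge0$, and pseudomonotonicity gives $\langle Mx^k,x^k-y^k\rangle\ge0$. Since $Mx^k\to Mx$ and $x^k-y^k\rightharpoonup x-\bar x$, we get $\langle Mx,x-\bar x\rangle\ge0$. Thus $\bar x\in S$ by Lemma 2.1. □

**Lemma 3.2.** *Step 2 always terminates. Moreover:*

**(P1)** *If $q_n\rightharpoonup\bar x$ and $q_n-y_n\to0$ along a subsequence, then $\bar x\in S$.*

*Proof.* Suppose that every $\delta\ell^k$ is rejected at some $q$. The points $y^k=y(q,\delta\ell^k)$ converge to $P_C(q)$, so $\{My^k\}$ is bounded and (3.3) gives $q-y^k\to0$. Lemma 3.1 with $q^k\equiv q$ yields $q\in S$. But then $y(q,\delta)=q$ by (2.1), and (3.3) reads $0<0$.

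For (P1), apply Lemma 3.1 along the subsequence to the steps $\chi_n/\ell$, with $\tau=\delta$. Each of these steps equals $\delta/\ell$ or is rejected at $q_n$, and Lemma 2.2 gives $\|q_n-y(q_n,\chi_n/\ell)\|\le\|q_n-y_n\|/\ell\to0$. □

**Lemma 3.3.** *If $p\in S$ and $q,t,y,z$ satisfy (3.1) and (3.2), then*

$$\|z-p\|^2\le\|q-p\|^2-(1-\eta)\left(\|q-y\|^2+\|y-z\|^2\right).$$

*Proof.* We have

$$\langle q-tMy-z,p-z\rangle\le0,\qquad\langle q-tMq-y,z-y\rangle\le0,\qquad t\langle My,p-y\rangle\le0 .$$

The first holds by (2.1) since $p\in T$, the second because $z\in T$, and the third by Lemma 2.1. Their sum is

$$\langle q-z,p-z\rangle+\langle q-y,z-y\rangle\le t\langle My-Mq,y-z\rangle .$$

Twice the left side equals $\|z-p\|^2-\|q-p\|^2+\|q-y\|^2+\|y-z\|^2$. Apply (3.2). □

By convexity of $\|\cdot\|^2$, Lemma 3.3 gives the following property with $\kappa=\lambda(1-\eta)$.

**(P2)** *There is $\kappa>0$ such that, for all $p\in S$ and all large $n$,*

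$$\|w_n-p\|^2\le\|q_n-p\|^2-\kappa\left(\|q_n-y_n\|^2+\|y_n-z_n\|^2\right).$$

The step size rule enters the next proof only through (P1) and (P2).

**Theorem 3.1.** *Under (C1)–(C5), the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique point $p\in S$ with $p=P_Sf(p)$.*

*Proof.* By Lemma 2.1, $P_Sf$ is a well-defined contraction of the closed set $S$, so $p$ exists and is unique. Put $v=f(p)-p$ and $\gamma=1-\rho$. By (2.1),

$$\langle v,x-p\rangle\le0,\quad\forall x\in S. \tag{3.4}$$

Let $a_n=\|x_n-p\|$ and $u_n=(x_n-p)/a_n$, with $u_n=0$ if $a_n=0$. We consider only $n$ large enough for (P2) to hold. Since $\|q_n-x_n\|\le\varepsilon_n$,

$$\|w_n-p\|\le\|q_n-p\|\le a_n+\varepsilon_n. \tag{3.5}$$

Take the inner product of

$$x_{n+1}-p=(1-\varphi_n)(w_n-p)+\varphi_n\big(f(w_n)-f(p)\big)+\varphi_nv$$

with $u_{n+1}$. By (C4) and (3.5), this gives

$$a_{n+1}\le(1-\gamma\varphi_n)a_n+\varepsilon_n+\varphi_n\langle v,u_{n+1}\rangle. \tag{3.6}$$

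Now fix $r>0$.

**Claim 1.** *For all large $n$, we have $a_{n+1}\le\max\{2r,\;a_n-\gamma r\varphi_n\}$.*

Suppose instead that $a_{n+1}>2r$ and $a_n-a_{n+1}<\gamma r\varphi_n$ for all $n$ in an infinite set $J$. In the proof of this claim, all bounds and limits are taken along $J$. From (3.6),

$$\gamma(a_n-r)<\langle v,u_{n+1}\rangle+\varepsilon_n/\varphi_n. \tag{3.7}$$

The right side is bounded. Hence $a_n$ is bounded, and by (3.5) so are $q_n$, $w_n$ and $f(w_n)$. After shrinking $J$, we may assume that $q_n\rightharpoonup\bar x$.

Since $q_n-x_n\to0$ and $x_{n+1}-w_n=\varphi_n(f(w_n)-w_n)\to0$,

$$0\le\|q_n-p\|-\|w_n-p\|=a_n-a_{n+1}+o(1)\le\gamma r\varphi_n+o(1)\to0. \tag{3.8}$$

By boundedness, $\|q_n-p\|^2-\|w_n-p\|^2\to0$ as well. So (P2) gives $q_n-y_n\to0$ and $y_n-z_n\to0$, and (P1) gives $\bar x\in S$. Also $w_n-q_n=\lambda_n(z_n-q_n)\to0$, whence $x_{n+1}\rightharpoonup\bar x$. Using $a_{n+1}>2r$ and (3.4), we obtain

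$$\langle v,u_{n+1}\rangle\le\frac{\max\{0,\langle v,x_{n+1}-p\rangle\}}{2r}\to0 .$$

On the other hand, (3.8) shows that $\liminf a_n\ge2r$. Passing to the limit in (3.7) gives $\gamma r\le0$, a contradiction.

**Claim 2.** *For all large $n$, we have $a_n\le2r$.*

Let Claim 1 hold for $n\ge N$. If $a_{n+1}>2r$ for every $n\ge N$, then $a_{n+1}\le a_n-\gamma r\varphi_n$ for every $n\ge N$. This is impossible, because $a_n\ge0$ and $\sum_n\varphi_n=\infty$. So $a_m\le2r$ for some $m>N$, and Claim 1 preserves this bound at all later indices.

As $r>0$ was arbitrary, $x_n\to p$. □

**Remark 3.2.** Several ingredients come from earlier work.

(i) Lemma 3.3 is the basic subgradient extragradient estimate of [2], in the form used in [7].

(ii) Moving the test point in the direction $My^k/\|My^k\|^2$ is Vuong's device [5]. Using the exact defect $\beta_k$ avoids the auxiliary null sequence and the reindexing in [7, Lemma 3.2]. Examining the last rejected step is standard for Armijo rules and is also done in [7].

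(iii) Properties (P1) and (P2) correspond to the demiclosedness and strong quasi-nonexpansiveness assumed in [10, 11].

(iv) The idea of studying the indices at which the distance fails to decrease comes from [8, 9]. Descent outside a ball is familiar from subgradient methods with nonsummable steps [14]. What shortens the proof here is measuring the failure on the scale $\varphi_n$ in the unsquared estimate (3.6). This produces (3.7), which supplies both the boundedness and the contradiction.

### 3.2. The Mann-type algorithm

We add one condition.

- **(D1)** The sequence $\{\sigma_n\}$ satisfies $\inf_n\sigma_n>0$ and $\sigma_n\le1-\varphi_n$.

**Algorithm 3.2.** Compute $q_n,\chi_n,y_n,z_n$ as in Algorithm 3.1, and put

$$x_{n+1}=(1-\varphi_n-\sigma_n)q_n+\sigma_nz_n .$$

**Theorem 3.2.** *Under (C1)–(C3), (C5) and (D1), the sequence $\{x_n\}$ of Algorithm 3.2 converges strongly to $P_S(0)$, the solution of least norm.*

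*Proof.* This is Algorithm 3.1 with $f=0$ and $\lambda_n=\sigma_n/(1-\varphi_n)\in[\sigma_n,1]$. □

### 3.3. The self-adaptive algorithms

The last two methods have no line search and require a further condition.

- **(E1)** $M$ is $L$-Lipschitz continuous on $\mathscr H$ for some $L>0$.

**Algorithms 3.3 and 3.4.** Choose $\chi_1>0$ and $\xi_n\ge0$ with $\sum_n\xi_n<\infty$. Run Algorithms 3.1 and 3.2, respectively, with the line search replaced by the update

$$\chi_{n+1}=\begin{cases}\min\{\eta D_n/(2b_n),\ \chi_n+\xi_n\},&\text{if } b_n>0,\\ \chi_n+\xi_n,&\text{otherwise,}\end{cases}$$

where $b_n=\langle My_n-Mq_n,y_n-z_n\rangle$ and $D_n=\|q_n-y_n\|^2+\|y_n-z_n\|^2$. This is the rule (3.26) of [7].

**Theorem 3.3.** *Assume (C1)–(C3), (C5) and (E1).*

*(i) Under (C4), the sequence $\{x_n\}$ of Algorithm 3.3 converges strongly to the unique point $p\in S$ with $p=P_Sf(p)$.*

*(ii) Under (D1), the sequence $\{x_n\}$ of Algorithm 3.4 converges strongly to $P_S(0)$.*

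*Proof.* Since $2b_n\le LD_n$, induction gives $\chi_n\ge\tau:=\min\{\chi_1,\eta/L\}$. Lemma 3.1, applied to the steps $\chi_n$, yields (P1).

The positive sequence $\chi_n+\sum_{j\ge n}\xi_j$ is nonincreasing. Hence $\chi_n$ has a limit, which is at least $\tau$, and $\chi_n/\chi_{n+1}\to1$. The update ensures that $2\chi_{n+1}b_n\le\eta D_n$. So for large $n$, the step $\chi_n$ satisfies (3.2) at $q_n$ with $(1+\eta)/2$ in place of $\eta$. Lemma 3.3 with this constant yields (P2), with $\kappa=\lambda(1-\eta)/2$.

The proof of Theorem 3.1 uses nothing else about the step sizes, so (i) follows. Part (ii) is the case $f=0$, $\lambda_n=\sigma_n/(1-\varphi_n)$. □

**Remark 3.3.** Theorems 3.1, 3.2, 3.3(i) and 3.3(ii) contain Theorems 3.1, 3.2, 3.3 and 3.4 of [7], respectively. Our (C2) is slightly weaker than the condition in [7], which requires uniform continuity on all of $\mathscr H$. For example, $Mx=\|x\|x$ satisfies (C2) but is not uniformly continuous when $\mathscr H\ne\{0\}$.

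## 4. Conclusions

We have reproved the four strong convergence theorems of [7], under their original hypotheses, from basic Hilbert space facts. The operator and the step size rule are used only to show that $S$ is closed and convex and to establish (P1) and (P2). Strong convergence then follows from the single estimate (3.6), in which inertia appears only as the error $\varepsilon_n=o(\varphi_n)$. Like the original argument, the proof relies on weak compactness and gives no rate of convergence.
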